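# On the Number of Fixed Points in Double Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning avoids overestimation by selecting and evaluating actions with separate estimators. Ren et al. (2021) found that its expected update can have several fixed points under approximation error, and proved that a derivative condition guarantees this in at least one specially built MDP. That leaves open what happens in a given environment. In this paper, we first determine exactly which transition structures admit multiple fixed points for all symmetric, shift-equivariant updates satisfying the derivative condition. We then enumerate all fixed points of double Q-learning in an arbitrary finite MDP, for Gaussian errors that are large relative to one-step rewards and small relative to the horizon. We obtain their exact number, and the asymptotic location, induced policy and stability of each. In survival tasks, the expected update started from zero converges to a fixed point that behaves like the uniformly random policy.

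## 1 Introduction

Value-based reinforcement learning builds its targets from estimates that contain errors. Maximizing over such estimates inflates the targets (Thrun and Schwartz, 1993). Double Q-learning (van Hasselt, 2010) and its descendants (Fujimoto et al., 2018; Lan et al., 2020) counter this effect, at the price of possible underestimation.

Ren et al. (2021) showed that underestimation can change the set of stationary solutions. They computed three fixed points numerically in a two-state MDP. They also proved that, if the expected backup has a partial derivative larger than one, then *some* MDP has *at least two* fixed points. Their proof chooses the transitions, rewards and discount to fit the algorithm. It does not say whether a given task is affected, how many fixed points it has, or which of them attract the iteration.

In this paper, we strengthen that result in two steps. Theorem 1 fixes the transitions. It shows that multiplicity can be produced whenever there are two disjoint regions in which the agent can remain forever, one reachable from the other, and that this condition cannot be weakened. Theorem 2, our main result, also fixes the rewards. For Gaussian errors in a long-horizon regime, it puts the fixed points of double Q-learning in bijection with an explicit finite set. Each fixed point decides, for every maximal such region, whether to stay, to leave, or to balance between the two. The stable fixed points are exactly those that never balance.

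## 2 Background

We consider MDPs $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with finitely many states, $m=|\mathcal A|\ge2$ actions and $\gamma\in(0,1)$. For a pair $e=(s,a)$, write $P_eV=\sum_{s'}P(s'|s,a)V(s')$ and $Q_V(s,a)=R(s,a)+\gamma P_{s,a}V$.

We use the error model of Ren et al. (2021). Double Q-learning forms two copies $Q_1,Q_2$ of $Q_V$ with independent zero-mean errors, and outputs $Q_2(s,\arg\max_aQ_1(s,a))$ at state $s$. For this and related algorithms, the expected output has the form
$$(\bar{\mathcal T}V)(s)=f_s\big(Q_V(s,\cdot)\big).\tag{1}$$
We call $f_s$ the *backup*. An *approximate fixed point*, or simply a fixed point, is a solution of $\bar{\mathcal T}V=V$. For double Q-learning, the law of $\arg\max_aQ_1(s,a)$ is the *induced policy*. The backup averages $Q_V$ under this policy, so each fixed point is the true value of its induced policy.

Proposition 2 of Ren et al. (2021) states that if a differentiable backup $f$ satisfies
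$$\partial_if(X)>1\quad\text{for some }i\text{ and some }X\in\mathbb R^m,\tag{2}$$
then there is an MDP with multiple fixed points.

## 3 On the Environments That Admit Multiple Fixed Points

In this section, we keep the transition function fixed and ask whether some reward function produces multiple fixed points.

### 3.1 Modeling the Transition Structure

We use the standard decomposition of an MDP into end components (Bather, 1973; de Alfaro, 1997).

**Definition 1 (Components, Blocks and Exits).** For $C\subseteq\mathcal S$ and $s\in C$, let $\mathcal A_C(s)=\{a:P(C|s,a)=1\}$ be the *internal* actions. A nonempty set $C$ is an *end component* if each of its states has an internal action and these actions make $C$ strongly connected. The maximal end components are disjoint, and we call them *components*.

A *block* is a component, or a single state that belongs to no component. The *exits* of a block $B$ form the set $E(B)=\{(s,a):s\in B,\ P(B|s,a)<1\}$. A component without exits is *closed*.

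The blocks partition $\mathcal S$. At a state outside all components, every action is an exit.

### 3.2 Existence of Multiple Fixed Points for Given Transitions

**Mathematical Condition.** For differentiable backups and $u\in\mathbb R^{\mathcal S}$, define the interval
$$I_s(u)=\operatorname{conv}\Big\{\gamma\sum_a\partial_af_s(x)\,P_{s,a}u:\ x\in\mathbb R^m\Big\}.$$

**Proposition 1.** *Fix $P$ and $\gamma$. The rows of $P$ may sum to less than one, to allow termination.*

1. *The difference $u$ of two fixed points satisfies $u(s)\in I_s(u)$ for all $s$.*
2. *If some $u\ne0$ has $u(s)$ in the relative interior of $I_s(u)$ for all $s$, then some reward function gives multiple fixed points.*

This contains the result of Ren et al. Take one state, where action $i$ loops and the others terminate, and let $u=1$. By Eq. (2), the relative interior of $\operatorname{conv}\{\partial_if(x)\}$ contains some $b>1$, and we choose $\gamma=1/b$.

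Call a backup *regular* if it is the same at all states, differentiable, invariant under permutations of the actions, and satisfies $f(x+c\mathbf 1)=f(x)+c$. With i.i.d. errors, standard, double and clipped double Q-learning all have these symmetries.

**Theorem 1.** *For a transition function $P$, the following are equivalent.*

- *(a) There are two disjoint end components, one reachable from the other.*
- *(b) For every regular backup satisfying Eq. (2) and every $\gamma$ close enough to $1$, some reward function gives multiple fixed points.*
- *(c) For every regular backup satisfying Eq. (2), some discount and some reward function give multiple fixed points.*

Both statements are proved in Appendix A.2. Condition (a) holds, for example, in every strongly connected deterministic environment with two disjoint cycles.

**Remark.** Double Q-learning satisfies Eq. (2) for all continuous i.i.d. errors with finite mean, provided $f$ is differentiable. Indeed, $t-f(t,0,\dots,0)$ equals $t$ times the probability of missing the first action. It is positive for small $t>0$ and tends to zero as $t\to\infty$, so its derivative is negative somewhere.

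## 4 Enumerating Fixed Points through End Components

We now fix both $P$ and $R$, and study double Q-learning with i.i.d. $\mathcal N(0,\sigma^2)$ errors. For $x$ of any dimension and a standard Gaussian vector $\xi$, put
$$p_a(x)=\mathbb P\big[a=\arg\max_b(x_b+\xi_b)\big],\qquad\varphi(x)=\sum_ap_a(x)x_a.$$
The backup is $\sigma\varphi(x/\sigma)$. We write $\varepsilon=1/\sigma$.

### 4.1 Combinatorial Framework

**Rates.** The *rate* $\lambda_C$ of a component is the average reward that the algorithm earns when confined to it. Formally, it is defined by the solution of
$$h(s)+\varepsilon\lambda_C=\varphi\big((\varepsilon R(s,a)+P_{s,a}h)_{a\in\mathcal A_C(s)}\big),\qquad s\in C,\tag{3}$$
in which $h$ and $\varepsilon\lambda_C$ vanish as $\varepsilon\to0$. The rate is analytic in $\varepsilon$. Its limit $\lambda_C(0)$ is the average reward of choosing internal actions uniformly (Appendix A.3).

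**Gains.** Let $U_0$ be the set of closed components, and let $U\supseteq U_0$ be a set of components. Consider an agent that stays in the components of $U$ and leaves every other block by its best exit. Its *gain* $g^U$ is the unique function, constant on blocks, with
$$g^U(C)=\lambda_C\quad(C\in U),\qquad g^U(B)=\max_{e\in E(B)}P_eg^U\quad(B\notin U).\tag{4}$$

We call the finitely many differences $\lambda_C-g^U(C)$ and $g^U(B)-P_eg^U$, for $e\in E(B)$, the *margins*. For small $\varepsilon>0$, each margin is either identically zero or asymptotic to a nonzero multiple of $\varepsilon^j$, with $j\ge0$ an integer. Let $d$ be the largest such $j$, or $0$ if there is none.

For all rewards outside a finite union of hyperplanes, $d=0$ (Appendix A.3). When $d=0$, all signs below can be computed from the numbers $\lambda_C(0)$.

**Definition 2 (Admissible Pairs).** The set $U$ is *admissible* if $\lambda_C>P_eg^U$ for all $C\in U$ and $e\in E(C)$. Its *missed components* are
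$$D(U)=\{C\notin U:\lambda_C>g^U(C)\}.$$
An *admissible pair* $(U,H)$ consists of an admissible $U$ and a subset $H\subseteq D(U)$. These notions do not depend on $\varepsilon$ once it is small.

**Heights.** Fix an admissible pair. An exit $e\in E(B)$ is *level* if $P_eg^U=g^U(B)$. For $C\in H$, let $j_C$ be the exponent of the margin $\lambda_C-g^U(C)$, and give each exit $e=(s,a)$ of $C$ the weight
$$\rho_e=\sqrt{(j_C+1)\big(1+1/|\mathcal A_C(s)|\big)}.$$
All other exits have $\rho_e=0$. The *height* $z=z^{U,H}$ is the unique function, constant on blocks, with
$$z(C)=0\quad(C\in U),\qquad z(B)=\max_{e\in E(B)\text{ level}}(\rho_e+P_ez)\quad(B\notin U).\tag{5}$$
Level exits that attain the maximum are *tight*. Blocks outside $U\cup H$ are *open*. The *active* actions are all internal actions of components, together with the tight exits of open blocks. If $H=\emptyset$, then $z=0$.

### 4.2 The Complete Set of Fixed Points

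A fixed point is *stable* if the Jacobian of $\bar{\mathcal T}$ there has spectral radius below one. Its *index* is the number of eigenvalues, with multiplicity, whose real part exceeds one. Under every soft update $V\leftarrow(1-\alpha)V+\alpha\bar{\mathcal T}V$ with $\alpha\in(0,1]$, stable fixed points are locally attracting and those of positive index are unstable.

**Theorem 2 (Main Result).** *Fix any $P$, $R$ and $\theta>0$. There are $\sigma_0,c_0>0$ such that, whenever*
$$\sigma\ge\sigma_0\qquad\text{and}\qquad(1-\gamma)\,\sigma^{d+1}\sqrt{\log\sigma}\le c_0,\tag{6}$$
*the fixed points of double Q-learning are in bijection with the admissible pairs. Their number is exactly*
$$\sum_{U\text{ admissible}}2^{|D(U)|}.$$
*The fixed point $V^{U,H}$ has the following properties.*

1. *Its location satisfies $\big\|V^{U,H}-\frac{g^U}{1-\gamma}-\sigma\sqrt{2\log\sigma}\,z^{U,H}\big\|_\infty\le\theta\sigma$.*
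2. *Its induced policy is within $\theta$ of the uniform policy on active actions.*
3. *Its index is $|H|$, and it is stable if and only if $H=\emptyset$.*

The proof occupies Appendices A.3–A.7. The mechanism is as follows. If a rewarding component is valued no higher than its best exit, errors make the agent leave it soon, and this confirms the low value. If it is valued far higher, the agent stays, and this confirms the high value. In between there is an unstable balance, where rare mistaken exits cancel the extra reward.

**An Illustrative Example.** In the MDP of Ren et al., state $s_1$ is absorbing with reward $1$. At $s_0$, the agent can loop with reward $1+\delta$, where $\delta>0$, or move to $s_1$ with reward $1$. Theorem 2 gives exactly three fixed points.

| $U$ | $H$ | $V(s_0)$, up to $\theta\sigma$ | Type |
|---|---|---|---|
| $\{s_1\}$ | $\emptyset$ | $1/(1-\gamma)$ | stable |
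| $\{s_1\}$ | $\{s_0\}$ | $1/(1-\gamma)+2\sigma\sqrt{\log\sigma}$ | index 1 |
| $\{s_0,s_1\}$ | $\emptyset$ | $(1+\delta)/(1-\gamma)$ | stable |

They found the same count numerically with uniform errors, and likened the non-optimal solutions to saddle points. In the regime (6), only the middle one is unstable. The worst one is an attractor.

This example has $d=0$, and it shows that both conditions in Eq. (6) are needed, up to constants.

**Proposition 2.** *In this two-state MDP, the fixed point is unique for every $\gamma$ when $\sigma$ is small enough. It is also unique when $\sigma$ is large enough and $(1-\gamma)\sigma\sqrt{\log\sigma}\ge\delta$.*

### 4.3 Diagnosing a Given Task

The next two consequences, and Proposition 2, are proved in Appendix A.8.

**Corollary 1 (Uniqueness).** *In the regime (6), the fixed point is unique if and only if $\lambda_C\le g^{U_0}(C)$ for every component $C$.*

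**Corollary 2 (Survival Tasks).** *Suppose the only closed component is a terminal state with zero reward, and another component $C$ has $\lambda_C(0)>0$. Let $\sigma\to\infty$ and $(1-\gamma)\sigma^{d+1}\sqrt{\log\sigma}\to0$. Then eventually:*

1. *There is a stable fixed point with $(1-\gamma)V\to\lambda_C(0)$ on $C$.*
2. *There is another stable fixed point, which tends to the finite total reward of the uniformly random policy. Every soft update started from $V=0$ converges to this one.*

**Remark.** With $k$ non-closed components, the count in Theorem 2 is at most $3^k$. Consider $k$ stages followed by a terminal state with zero reward. At stage $i$, the agent either advances or stays and earns $r_i>0$. The admissible sets correspond to the strictly decreasing subsequences of $(r_i)$. Strictly decreasing rewards give $3^k$ fixed points, of which $2^k$ are stable. Strictly increasing rewards give $2^{k+1}-1$, of which $k+1$ are stable.

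## 5 Related Work

The closest work is Ren et al. (2021). The model, the induced policy, condition (2) and the two-state example are theirs, and Proposition 1 extends their method of fitting rewards to two prescribed solutions. Non-expansive backups have a unique fixed point (Littman and Szepesvári, 1996). Examples with several fixed points are known for the Boltzmann backup (Asadi and Littman, 2017) and for greedy improvement with approximate evaluation (Young and Sutton, 2020).

Lu et al. (2026) prove uniqueness for an average-reward softmax equation, assuming irreducibility and a nonsingularity condition over signed action weights. Part 1 of Proposition 1 is a condition of the same kind. Deciding from the structure of a system whether some parameters give multiple equilibria is also a familiar theme for reaction networks (Craciun and Feinberg, 2005).

Collapsing end components is a standard technique in probabilistic verification (de Alfaro, 1997; Brázdil et al., 2014; Haddad and Monmege, 2014). There it removes a non-uniqueness caused by the absence of discounting. Our Lemmas 1 and 2 are standard facts from that literature and from stochastic shortest paths (Bertsekas and Tsitsiklis, 1991). We know of no earlier enumeration of the fixed points of double Q-learning in general MDPs.

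## 6 Conclusion

In this paper, we trace the multiple fixed points of double Q-learning to the end components of the environment. These determine which transition structures are vulnerable and, in the regime (6), they yield the complete list of fixed points. The enumeration uses Gaussian errors, concerns the expected update, and has constants that depend on the MDP and that we have not made explicit. Other error laws, and the escape times of the noisy iteration, are left for future work.

## A Omitted Statements and Proofs

Fix a base state $s_B$ in every block, and write $v(B)=v(s_B)$ for any function $v$. The state of a pair $e$ is $s_e$. Unmarked norms are maximum norms. Positive constants $c,K$ may change from line to line.

The function $\varphi$ is regular. It is also real-analytic, because each $p_a$ is the Gaussian convolution of a bounded function. By symmetry, $\nabla\varphi$ is the uniform distribution at constant vectors. The winner $a^*=\arg\max_b(x_b+\xi_b)$ satisfies $|x_{a^*}-\max x|\le2\|\xi\|$, so
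$$\max x-K\le\varphi(x)\le\max x.\tag{7}$$
Differentiating the Gaussian density gives $\partial_b\varphi=p_b+\mathbb E[\xi_b(x_{a^*}-\max x)]$. Hence $\nabla\varphi$ is bounded.

### A.1 Equations on Blocks

**Lemma 1.** *There is no nonempty family of blocks in which every block has an exit supported in the union of the family.*

*Proof.* Choose one such exit per block, and take a sink strongly connected class of the resulting graph on blocks. It contains at least two blocks, since an exit leaves its block with positive probability. Its union is an end component. But every end component lies in a single block. ∎

**Lemma 2.** *Let $U$ be a family of blocks, and let $\emptyset\neq E'(B)\subseteq E(B)$ for $B\notin U$. The system*
$$z(B)=b_B\quad(B\in U),\qquad z(B)=\max_{e\in E'(B)}(b_e+P_ez)\quad(B\notin U)$$
*has a unique solution that is constant on blocks. Suppose $z'$ has oscillation at most $\beta$ on each block. If, at $z'$, each left side is at least the right side minus $\beta$, then $z'\ge z-K\beta$. If each left side is at most the right side plus $\beta$, then $z'\le z+K\beta$. Here $K$ depends only on $P$.*

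*Proof.* A choice of one exit per block outside $U$ defines a Markov chain on blocks. By Lemma 1, it reaches $U$, and the expected time is bounded over the finitely many choices. Take a choice that maximizes the expected total payoff, summed over starting blocks. Its payoff solves the system, since otherwise switching one exit would improve it.

For the first bound, the maximizing exits of $z$ satisfy $(z-z')(B)\le P_e(z-z')+\beta$. Iterate until $U$ is reached, losing at most another $\beta$ per step to oscillation. For the second bound, use the maximizing exits of $z'$. Taking $\beta=0$ gives uniqueness. ∎

### A.2 Multiple Fixed Points for Given Transitions

*Proof of Proposition 1.* Part 1 is the mean value theorem.

For part 2, let $y_s=\gamma(P_{s,a}u)_a$. We claim that, for all small $t>0$, there is $x_s$ with
$$f_s(x_s+ty_s)-f_s(x_s)=tu(s).$$
If $I_s(u)$ is a single point, any $x_s$ works. Otherwise, the derivative in direction $y_s$ is below $u(s)$ at one point and above it at another. For small $t$, the same holds for the difference quotients, and the intermediate value theorem gives $x_s$.

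Use one $t$ for all states, and set $V(s)=f_s(x_s)$ and $R(s,a)=x_{s,a}-\gamma P_{s,a}V$. Then $V$ and $V+tu$ are fixed points. ∎

*Proof of Theorem 1.* **(a) implies (b).** Write $\partial_if(X)=1+(m-1)\delta$ with $\delta>0$. The coordinates of $\nabla f$ sum to one. Averaging $\nabla f(X)$ over permutations shows that the convex hull of the gradients contains, for each $a$, the vector with entry $1+(m-1)\delta$ at $a$ and $-\delta$ elsewhere. Hence, for $y=\gamma(P_{s,a}u)_a$,
$$I_s(u)\supseteq\big[\min y-\delta(\max y-\min y),\ \max y+\delta(\max y-\min y)\big].\tag{8}$$
If $y$ is constant, then $I_s(u)$ is that single value.

Let $C'$ be reachable from $C$, where $C,C'$ are disjoint end components. Let $(s_*,a_*)$ begin a shortest path from $C$ to $C'$. Let $\pi$ be uniform on internal actions in $C$ and in $C'$, and uniform on all actions elsewhere. Put $u(s)=\mathbb E_s^\pi[\gamma^\tau]$, where $\tau\ge0$ is the hitting time of $s_*$.

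For $s\ne s_*$, the number $u(s)$ is an average of the entries of $y$. It therefore lies in the relative interior of $I_s(u)$.

At $s_*$ we have $u(s_*)=1>\max y$. After an internal action the chain returns to $s_*$ almost surely, so $\max y\to1$ as $\gamma\to1$. After $a_*$ it has positive probability of entering $C'$ without returning, so $\min y\le1-c$. By Eq. (8), $1$ is interior to $I_{s_*}(u)$ for $\gamma$ near $1$. Now apply Proposition 1.

**(b) implies (c)** trivially.

**(c) implies (a).** Consider weighted double Q-learning (Zhang et al., 2017) with a constant weight $\beta\in(0,1)$:
$$f^\beta(x)=(1-\beta)\,\mathbb E\max_a(x_a+\xi_a)+\beta\varphi(x),\qquad\nabla f^\beta=(1-\beta)p+\beta\nabla\varphi.$$
This backup is regular. At $(0,-t,\dots,-t)$ with $t$ large, Lemma 3(b) below makes its last $m-1$ partial derivatives negative. So it satisfies Eq. (2).

Suppose (a) fails. Every state can reach a closed component, so all components are closed. Recurrent classes of stationary policies are end components. Hence each stationary policy has exactly one recurrent class in each component, and none elsewhere.

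If (c) held, there would be $\beta_n\to0$ and nonzero differences of fixed points with $u_n=\gamma_nM_nu_n$. Here $M_n(s,\cdot)=\sum_aw_{s,a}P_{s,a}$, where $w_s$ is a gradient of $f^{\beta_n}$. Since $\nabla\varphi$ is bounded, a subsequence of $M_n$ converges to the transition matrix $M$ of a stationary policy.

Suppose $u_n\neq0$ on some component for infinitely many $n$. On that component, $M_n$ has the distinct eigenvalues $1$ and $1/\gamma_n$. Its spectral radius tends to $1$, so both eigenvalues tend to $1$. This is impossible, because $1$ is an algebraically simple eigenvalue of $M$ on the component.

Thus $u_n$ eventually vanishes on all components. On the remaining states $M$ has spectral radius below one, so $u_n=0$ for large $n$, a contradiction. ∎

### A.3 Rates and Margins

Let $M_C$ be the irreducible chain on $C$ that chooses internal actions uniformly, and let $\mu_C$ be its stationary distribution. Regard Eq. (3) as an equation for $h$ and $b=\varepsilon\lambda_C$, with $h(s_C)=0$.

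At $\varepsilon=0$, it has the solution $(0,0)$, and the linearization $(h,b)\mapsto(I-M_C)h+b\mathbf 1$ is invertible. The analytic implicit function theorem gives a locally unique analytic solution. Thus $\lambda_C=b/\varepsilon$ is analytic, and differentiating at zero gives
$$\lambda_C(0)=\sum_{s\in C}\frac{\mu_C(s)}{|\mathcal A_C(s)|}\sum_{a\in\mathcal A_C(s)}R(s,a).$$

For a fixed choice of exits, the payoffs in Eq. (4) are linear combinations of the rates, with coefficients that depend only on $P$. An analytic function has constant sign for small $\varepsilon>0$, so one choice is optimal for all such $\varepsilon$. Each margin therefore equals $\sum_C\alpha_C\lambda_C(\varepsilon)$, with $\alpha$ in a finite set determined by $P$. This shows that $d$ is well defined.

If $\alpha\ne0$, then $\sum_C\alpha_C\lambda_C(0)$ is a nonzero linear form in $R$, because components are disjoint. Outside the kernels of these forms, $d=0$.

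### A.4 Rarely Selected Actions

**Lemma 3.** *Partition $\mathcal A$ into $I$ and $E$, with $|I|=k\ge1$, and put $\kappa^2=1+1/k$. Consider a sequence of vectors $x$ with $x_I$ bounded and $\tau_e=-x_e\to\infty$ for each $e\in E$.*

*(a) For $a\in I$, we have $p_a(x)-p_a(x_I)\to0$ and $\partial_a\varphi(x)-\partial_a\varphi(x_I)\to0$. Moreover,*
$$\varphi(x_I)-\varphi(x)=\sum_{e\in E}p_e(x)(\tau_e+O(1)),\qquad p_e(x)+|\partial_e\varphi(x)|\le e^{-\tau_e^2/(2\kappa^2)+O(\tau_e)}.$$

*(b) If $x_I\to0$, then $O(\tau_e)$ improves to $o(\tau_e)$. If also $\tau_e\le\min_E\tau+o(1)$, then eventually*
$$p_e(x)=e^{-\tau_e^2/(2\kappa^2)+o(\tau_e)},\qquad-\partial_e\varphi(x)\ge\tfrac12\tau_e\,p_e(x).$$

*Proof.* Let $a^*$, $a_I$ and $a'$ be the winners in $\mathcal A$, $I$ and $\mathcal A\setminus\{e\}$. Bars denote averages over $I$.

If $a^*=e$, then $\xi_e-\bar\xi\ge\tau_e+\bar x$. The left side is a centered Gaussian of variance $\kappa^2$, which gives both upper bounds on $p_e$. It follows that $p_a(x)-p_a(x_I)\to0$. Next,
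$$\varphi(x_I)-\varphi(x)=\sum_{e\in E}\mathbb E\big[(x_{a_I}-x_e)\mathbf 1\{a^*=e\}\big].$$
This gives the formula in (a). Differentiating in $x_a$ for $a\in I$ replaces the factor $x_{a_I}-x_e$ by $\mathbf 1\{a_I=a\}+\xi_a(x_{a_I}-x_e)$. By the Cauchy–Schwarz inequality, the result is $O(\sum_e\tau_e\sqrt{p_e})\to0$.

In the same way, differentiating $\varphi(x)-\varphi(x_{\mathcal A\setminus\{e\}})$ in $x_e$ gives
$$\partial_e\varphi(x)=\mathbb E\big[\big(1-\xi_e(x_{a'}-x_e)\big)\mathbf 1\{a^*=e\}\big].\tag{9}$$
Write $\tau=\tau_e$. Since $|x_{a'}|\le O(1)+2\|\xi\|$, the integrand is $O(\tau^2)$ when $\|\xi\|\le2\tau$. The complementary event contributes $O(e^{-\tau^2})$. This proves the upper bounds on $|\partial_e\varphi|$.

Now assume all the hypotheses of (b). Action $e$ wins if $\xi_e>k\tau/(k+1)$, $x_a+\xi_a\le-\tau/(k+1)$ for $a\in I$, and all other errors are negative. These independent events have joint probability $e^{-\tau^2/(2\kappa^2)+o(\tau)}$, which gives the lower bound on $p_e$.

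For the sign of Eq. (9), we discard two parts of the event $a^*=e$.

- If $\xi_e\le1$, then $\xi_a\le-\tau+O(1)$ for $a\in I$. This has probability at most $e^{-\tau^2/2+O(\tau)}$.
- If $a'=e'\in E$, then $(\xi_e+\xi_{e'})/2-\bar\xi\ge\tau-o(1)$. The left side has variance $\kappa^2-1/2$.

Both parts have probability at most $p_ee^{-c\tau^2}$, so they contribute $o(p_e)$ to Eq. (9). On the rest of the event, the integrand is at most $1-\tau+o(1)$. ∎

### A.5 The Balance Identity

From now on, we work along an arbitrary sequence of parameters with $\sigma\to\infty$ and $(1-\gamma)\sigma^{d+1}\sqrt{\log\sigma}\to0$. We suppress the sequence index, and statements are meant for all sufficiently late terms. Put
$$\eta=1-\gamma,\qquad L=\sqrt{2\log\sigma},\qquad\Lambda=\varepsilon^{d+1}/\eta.$$
Then
$$e^{-L^2/2}=\varepsilon,\qquad\Lambda/L\to\infty,\qquad\eta L=o(\varepsilon^{d+1}),\qquad e^{-c\Lambda^2}=o(\eta).\tag{10}$$
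The last relation follows from $1/\eta=\Lambda e^{(d+1)L^2/2}$.

In the variable $v=V/\sigma$, the operator becomes $F(v)(s)=\varphi(q(s,\cdot))$, where $q(s,a)=\varepsilon R(s,a)+\gamma P_{s,a}v$.

A sequence $v$ is *tame* if $\eta\|v\|=O(\varepsilon)$ and its oscillation on blocks is bounded. In that case $q(s,a)=P_{s,a}v+O(\varepsilon)$. The *gap* of an exit $e=(s,a)\in E(B)$ is $t_e=v(B)-P_ev$, and its selection probability is $p_e=p_a(q(s,\cdot))$. A component is *sealed* if all its gaps tend to $+\infty$. Closed components are always sealed.

**Lemma 4.** *Let $v$ be tame, let $C$ be sealed, and suppose $F(v)=v$ on $C\setminus\{s_C\}$. Then the oscillation of $v$ on $C$ tends to zero. There are probability vectors $\mu\to\mu_C$ such that*
$$\mu(s_C)\,(F(v)-v)(s_C)=\varepsilon\lambda_C-\eta\,\mu v-\ell_C,\qquad\ell_C=\sum_{e\in E(C)}\mu(s_e)\,p_e\,(t_e+O(1)).\tag{11}$$
*We have $0\le\ell_C\le e^{-c\min_et_e^2}$. For $j\ge0$, let*
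$$\Delta=\min_{e\in E(C)}\Big(t_e-L\sqrt{(j+1)(1+1/|\mathcal A_C(s_e)|)}\Big).$$
*If $\ell_C=O(\varepsilon^{j+1})$, then $\liminf\Delta\ge0$. If $\ell_C\ge c\varepsilon^{j+1}$, then $\limsup\Delta\le0$.*

*Proof.* Let $y$ be a subsequential limit of $v-v(C)$ on $C$. By Lemma 3(a), $y(s)=\varphi((P_{s,a}y)_{a\in\mathcal A_C(s)})$ for $s\ne s_C$. The right side is an average with positive weights. So $y$ is harmonic off $s_C$ for an irreducible chain, and $y\equiv y(s_C)=0$.

The internal entries of $q(s,\cdot)$ are therefore asymptotically equal, as are the arguments of $\varphi$ in Eq. (3). Along the segment between these two vectors, $\nabla\varphi$ tends to the uniform distribution. The mean value theorem gives, on $C$,
$$F(v)=h+\varepsilon\lambda_C\mathbf 1+M(\gamma v-h)-\ell.$$
Here $M\to M_C$ is stochastic, and $\ell(s)$ is the value of $\varphi$ on the internal entries of $q(s,\cdot)$ minus its value on all entries. Subtract $v$ and multiply by the stationary distribution $\mu$ of $M$. Lemma 3(a) then gives Eq. (11) and the bounds on $\ell_C$.

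Finally, consider a state with $k$ internal actions and smallest gap $t$. By Lemma 3(b), its contribution to $\ell_C$ is
$$\exp\Big(-\frac{(t+o(1))^2}{2(1+1/k)}\Big).$$
If $t$ exceeds $L\sqrt{(j+1)(1+1/k)}$ by a positive constant, this is at most $\varepsilon^{j+1}e^{-cL}$. If $t$ falls short by a positive constant, it is at least $\varepsilon^{j+1}e^{cL}$. Both implications follow. ∎

### A.6 The Location and Existence of Fixed Points

For an admissible pair, write $g=g^U$ and define its *center* $v^\circ=\varepsilon g/\eta+Lz$. Suppose $v-v^\circ$ converges to a vector $y$. Then $v$ is tame, and for $e\in E(B)$,
$$t_e=\frac\varepsilon\eta\big(g(B)-P_eg\big)+L\big(z(B)-P_ez\big)+y(B)-P_ey+o(1).$$
This formula gives three facts.

- **(N1)** Non-level exits have $t_e\ge c\Lambda$. They include all exits of components in $U$.
- **(N2)** Tight exits have $t_e-\rho_eL\to y(B)-P_ey$. All other exits have $t_e\ge(\rho_e+c)L$. In particular, the components in $U\cup H$ are sealed.
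- **(N3)** By Lemma 3(a), $F(v)(s)-v^\circ(s)\to\varphi((P_{s,a}y)_{a\text{ active}})$. This limit is an average with positive weights.

**Lemma 5 (Maximum Principle).** *Fix an admissible pair.*

*(a) From every state, active actions can reach the base state of some component in $U\cup H$.*

*(b) Let $y$ be nonpositive on $U$ and constant on each component in $H$. Assume the following wherever $y(s)>0$. If $s$ lies in an open block, then $y(s)$ is at most an average, with positive weights, of $P_{s,a}y$ over active $a$. If $s\in C\in H$, then $y(s)\le P_ey$ for some $e\in E(C)$. Then $y\le0$.*

*Proof.* (a) The reachable set is a union of blocks, because internal actions are active. If all of them were open, their tight exits would contradict Lemma 1.

(b) Suppose the maximum is positive. The set where it is attained avoids $U$ and is a union of blocks. Each of these blocks has an exit supported in that set, contradicting Lemma 1. ∎

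**Lemma 6.** *Every sequence of fixed points of $F$ has a subsequence along which $v-v^\circ\to0$ for some admissible pair.*

*Proof.* A fixed point is the value of a policy, so $\eta\|v\|\le\varepsilon\|R\|$. By Eq. (7), $v(s)\ge P_{s,a}v-O(1)$ for every action. Thus, if a state is within $O(1)$ of the minimum of $v$ on its component, so are its internal successors. It follows that $v$ is tame and that all gaps are at least $-O(1)$.

By Eq. (7) again, a block that is not a component has a bounded smallest gap. Pass to a subsequence along which every $t_e$ and every $t_e/L$ has a finite or infinite limit.

*Step 1: the set $U$.* Let $U'$ consist of the components all of whose gaps satisfy $t_e/L\to\infty$. Put $\hat g=\eta v/\varepsilon$. Its oscillation on blocks is $o(\varepsilon^d)$.

For $C\in U'$ we have $\ell_C=o(\varepsilon^{d+1})$, so Eq. (11) gives $\hat g(C)=\lambda_C+o(\varepsilon^d)$. Every other block has smallest gap $O(L)$, so $\hat g(B)=\max_eP_e\hat g+o(\varepsilon^d)$ by Eq. (10). Lemma 2 yields $\hat g=g+o(\varepsilon^d)$, where $g=g^{U'}$.

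The lower bound on gaps gives $g(B)-P_eg\ge-o(\varepsilon^d)$. By the definition of $d$, these margins are nonnegative. Remove from $U'$ each component that has an exit with $P_eg=g(C)$, and call the result $U$. Then $g$ solves Eq. (4) for $U$. So $g=g^U$, and $U$ is admissible. Non-level exits have $t_e\ge c\Lambda$.

*Step 2: the set $H$.* Put $u=v-\varepsilon g/\eta$, so that $\eta u=o(\varepsilon^{d+1})$. For each sealed component, Eq. (11) reads
$$\varepsilon(\lambda_C-g(C))=\eta\,\mu u+\ell_C.\tag{12}$$
For $C\in U$, the left side is zero and $\ell_C=o(\eta)$. Hence $u\to0$ on $U$. Level exits satisfy $u(B)-P_eu=t_e\ge-O(1)$, so Lemma 2 gives $u\ge-O(1)$.

Let $H$ be the set of sealed components outside $U$. Each $C\in H$ has a level exit whose gap diverges, so $u(C)\to\infty$. The right side of Eq. (12) is then positive, which shows $H\subseteq D(U)$.

Since $\eta u=o(\varepsilon^{d+1})$, Eq. (12) also gives $\ell_C\asymp\varepsilon^{j_C+1}$. By Lemma 4,
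$$u(C)=\max_{e\text{ level}}(\rho_eL+P_eu)+o(1),\qquad C\in H.\tag{13}$$
Each open block has a bounded gap, so it satisfies the same equation with error $O(1)$. Lemma 2 gives $u=Lz+O(1)$.

*Step 3: the remainder.* Pass to a subsequence with $v-v^\circ\to y$. The limit vanishes on $U$ and is constant on each $C\in H$. By Eq. (13), $y(C)=\max_{e\text{ tight}}P_ey$ for $C\in H$. On open blocks, (N3) expresses $y(s)$ as an average over active actions. Lemma 5(b), applied to $y$ and to $-y$, gives $y=0$. ∎

**Lemma 7.** *For every admissible pair, there are fixed points of $F$ with $v-v^\circ\to0$.*

*Proof.* We reverse the unstable coordinates, as in the Poincaré–Miranda theorem. Call the base states of the components in $U\cup H$ *anchors*. Consider the box $|y(s)|\le1$ at anchors and $|y(s)|\le2$ elsewhere.

Let $r=F(v^\circ+y)-(v^\circ+y)$. Let $\tilde r=-r$ at the anchors of $H$, and $\tilde r=r$ elsewhere. By Brouwer's theorem, the map that sends $y$ to the projection of $y+\tilde r$ onto the box has a fixed point. At this point:

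- $\tilde r(s)\ge0$, unless $y(s)$ is at its lower endpoint;
- $\tilde r(s)\le0$, unless $y(s)$ is at its upper endpoint.

Let $y_\infty$ be any subsequential limit of these points. If $\max y_\infty>1$, the maximizing set contains no anchor. On this set $r\ge0$, so by (N3) it is closed under active actions. This contradicts Lemma 5(a). Likewise, $\min y_\infty\ge-1$.

Hence $r=0$ away from the anchors, and Lemma 4 applies. In particular, $y_\infty$ is constant on each component in $U\cup H$.

For $C\in U$, (N1) and Eqs. (10) and (11) give $\mu(s_C)r(s_C)=-\eta(y_\infty(C)+o(1))$. This violates the sign conditions unless $y_\infty(C)=0$.

For $C\in H$, Eqs. (10) and (11) give
$$\mu(s_C)r(s_C)=(1+o(1))\,\varepsilon(\lambda_C-g(C))-\ell_C.\tag{14}$$
If $y_\infty(C)>0$, then $r(s_C)\le0$, so $\ell_C\ge c\varepsilon^{j_C+1}$. Lemma 4 and (N2) give $y_\infty(C)\le\max_{e\text{ tight}}P_ey_\infty$. If $y_\infty(C)<0$, then $r(s_C)\ge0$, so $\ell_C=O(\varepsilon^{j_C+1})$. This gives $y_\infty(C)\ge\max_{e\text{ tight}}P_ey_\infty$.

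Lemma 5(b), applied to $\pm y_\infty$, gives $y_\infty=0$. Thus $y\to0$. Eventually $y$ is interior to the box, and then $r=0$. ∎

### A.7 Uniqueness and Stability

Fix an admissible pair. The Jacobian of $F$ has rows
$$J(s,\cdot)=\gamma\sum_aw_{s,a}P_{s,a},\qquad w_s=\nabla\varphi(q(s,\cdot)),\qquad\sum_aw_{s,a}=1.$$
At any sequence of points $v^\circ+o(1)$, Lemma 3 with (N1) and (N2) gives:

- **(J1)** The weights $w_s$, and also the induced policy, tend to the uniform distribution on active actions.
- **(J2)** For exits of components in $U$, we have $w_e=o(\eta)$.

Because the sequence is arbitrary, these estimates hold uniformly on any neighborhood of $v^\circ$ whose radius tends to zero. The same applies to the estimates in the next proof.

**Lemma 8.** *Let $v,v'=v^\circ+o(1)$ be fixed points, possibly equal. Let $\bar J$ be the average of $J$ over the segment joining them. Then $\bar J$ has no eigenvalue with real part $1$, and exactly $|H|$ eigenvalues with real part above $1$.*

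*Proof.* Let $w$ now denote the averaged weights. They satisfy (J1) and (J2).

*Step 1: exit weights in $H$.* Fix $C\in H$, and put $j=j_C$ and $W=\sum_{e\in E(C)\text{ tight}}|w_e|$. We claim:

- **(J3)** Tight exits of $C$ have $w_e<0$, its other exits have $w_e=o(W)$, and $\eta=o(W)$.

Along the segment, (N2) and Lemma 3(b) bound both $t_ep_e$ and $|\partial_e\varphi|$ by $\varepsilon^{j+1+c}$ for non-tight exits. A tight exit has the smallest gap at its state, up to $o(1)$. It therefore satisfies
$$p_e=\varepsilon^{j+1}e^{o(L)},\qquad-\partial_e\varphi\ge cLp_e.$$
At $v$, Eq. (14) with $r=0$ gives $\ell_C\asymp\varepsilon^{j+1}$. So some tight exit has $p_e\ge c\varepsilon^{j+1}/L$ there.

The Gaussian measure of a translate of a convex set is log-concave in the translation (Prékopa, 1973). Hence $\log p_e$ is concave along the segment. Its endpoint values differ by $o(L)$. On the first $1/L$ fraction of the segment, $p_e$ thus stays above half its initial value. It follows that $W\ge c\varepsilon^{j+1}/L$, and Eq. (10) proves (J3).

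*Step 2: a homotopy.* For $\beta\in[0,1]$, obtain $J_\beta$ from $\bar J$ by replacing $P_e$ with $\beta P_e$ for every exit. On a component $C\in U\cup H$, normalize the internal weights to obtain a stochastic matrix $M\to M_C$. Let $\mu$ be its stationary distribution. Then
$$(J_\beta x)(s)=\gamma(Mx)(s)+\gamma\sum_{e\in E(C),\,s_e=s}w_e\big(\beta P_ex-(Mx)(s)\big).$$
Consequently, $J_\beta x=\zeta x$ implies
$$(\zeta-\gamma)\,\mu x=\gamma\sum_{e\in E(C)}\mu(s_e)\,w_e\big(\beta P_ex-(Mx)(s_e)\big).\tag{15}$$

Suppose that, along a subsequence, there are such $\beta,\zeta,x$ with $\operatorname{Re}\zeta=1$ and $\|x\|=1$. We may assume that all three converge, and write $x\to x_\infty$. By (J1), the limit matrix is substochastic, so $\zeta\to1$. Thus $x_\infty$ is constant on each component in $U\cup H$. On open blocks, $|x_\infty(s)|$ is at most the average of $P_{s,a}|x_\infty|$ over active actions.

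For $C\in U$, the right side of Eq. (15) is $o(\eta)$, while $|\zeta-\gamma|\ge\eta$. Hence $x_\infty(C)=0$.

For $C\in H$, put $b=\gamma\sum_{e\text{ tight}}\mu(s_e)|w_e|\asymp W$ and $\nu_e=\gamma\mu(s_e)|w_e|/b$. By (J3), Eq. (15) becomes
$$\big(b-(\zeta-\gamma)\big)\,\mu x=b\Big(\beta\sum_{e\text{ tight}}\nu_eP_ex+o(1)\Big).\tag{16}$$
The factor on the left has real part $b-\eta=b(1-o(1))$. Hence $|x_\infty(C)|\le\max_eP_e|x_\infty|$.

Lemma 5(b) now gives $x_\infty=0$, a contradiction. So no $J_\beta$ has an eigenvalue with real part $1$, and we may count eigenvalues at $\beta=0$.

*Step 3: the count.* The matrix $J_0$ is nonnegative and block diagonal.

On an open block, its limit is zero, or is irreducible and substochastic with a deficient row. On a component in $U$, its row sums are $\gamma+o(\eta)<1$. All these blocks have spectral radius below one.

On $C\in H$, the block tends to $M_C$. The eigenvalue $1$ of $M_C$ is simple, and all its other eigenvalues have real part below one. So only the Perron root $\zeta$ can contribute. Its normalized eigenvector tends to $\mathbf 1$, and Eq. (16) with $\beta=0$ gives $\zeta-\gamma=b(1+o(1))>\eta$. Each component in $H$ thus contributes exactly one eigenvalue. ∎

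**Lemma 9.** *If $H=\emptyset$, there is a fixed weighted maximum norm in which $J$ has operator norm below one at every sequence of points $v^\circ+o(1)$.*

*Proof.* Let $\omega(s)$ be one plus the expected time to reach $U$ under the uniform policy on active actions. It is finite by Lemma 5(a). Let $|J|$ be the entrywise absolute value.

Outside $U$, (J1) gives $(|J|\omega)(s)\to\omega(s)-1$. On $U$, (J1) and (J2) give $(|J|\omega)(s)\le\gamma+o(\eta)<1=\omega(s)$. The norm $\max_s|x(s)|/\omega(s)$ therefore works. ∎

*Proof of Theorem 2.* Suppose that no $\sigma_0,c_0$ work. Then the conclusion fails at every term of some parameter sequence as in Appendix A.5.

Lemma 7 provides a fixed point $v^\circ+o(1)$ for each admissible pair. These fixed points are distinct. Indeed, the smallest gap of a non-closed component is at least $c\Lambda$ if it lies in $U$, of exact order $L$ if it lies in $H$, and $o(1)$ otherwise.

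Suppose there were a further fixed point $v'$ for infinitely many terms. By Lemma 6, along a subsequence it would share a center with one of the listed fixed points $v$. Then $v-v'=\bar J(v-v')$, contradicting Lemma 8. So the list is eventually complete.

Multiplying by $\sigma$ gives property 1. Property 2 is (J1). Property 3 follows from Lemma 8 with $v'=v$, together with Lemma 9. The conclusion thus holds for all late terms, a contradiction. ∎

### A.8 Consequences of the Enumeration

*Proof of Corollary 1.* The set $U_0$ is always admissible. If $D(U_0)\neq\emptyset$, there are at least two admissible pairs.

Suppose $D(U_0)=\emptyset$, and let $U$ be admissible. Then $g^{U_0}$ satisfies Eq. (4) for $U$ with "$\ge$" in place of equality, and $g^U$ does the same for $U_0$. Lemma 2 gives $g^U=g^{U_0}$. An admissible set consists exactly of the blocks without level exits, so $U=U_0$. The only admissible pair is $(U_0,\emptyset)$. ∎

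*Proof of Corollary 2.* Let $U=U_0\cup\{C\}$, so that $0\le g^U\le\lambda_C$. If an exit of $C$ had $P_eg^U=\lambda_C$, the blocks on which $g^U=\lambda_C$ would contradict Lemma 1. So $U$ is admissible, and the pair $(U,\emptyset)$ gives part 1.

For $(U_0,\emptyset)$, the center is zero and every action is active. The induced policy tends to the uniform policy, which terminates almost surely. The fixed point is the value of its induced policy, so it tends to the total reward of the uniform policy.

In the variable $v$ and the norm of Lemma 9, take the smallest closed ball around this fixed point that contains zero. Its radius tends to zero. By Lemma 9 and compactness, $F$ is eventually a contraction of this ball into itself. The same holds for every soft update. ∎

*Proof of Proposition 2.* Every fixed point has $V(s_1)=1/\eta$. Put $t=\varepsilon(Q_V(s_0,\text{loop})-Q_V(s_0,\text{move}))$ and $b(t)=t\,\mathbb P[\mathcal N(0,2)>t]$. The fixed points correspond to the solutions of
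$$\eta t+\gamma b(t)=\varepsilon\delta.$$
A solution exists by continuity, and every solution is positive.

Choose $K>\sup_{t>0}t|b'(t)|$. If $\sigma$ is so small that $\varepsilon\delta\ge K+\sup_{t>0}b(t)$, then all solutions lie in $[K/\eta,\infty)$. There $|b'|<\eta$, so the left side is strictly increasing and the solution is unique.

Now suppose $\eta\sigma\sqrt{\log\sigma}\ge\delta$. Every solution satisfies $t\le\varepsilon\delta/\eta\le\sqrt{\log\sigma}$. Choose $t_0>0$ such that $b$ increases on $[0,t_0]$. On $[t_0,\sqrt{\log\sigma}]$, the left side is at least $b(t)\ge\sigma^{-1/4-o(1)}$, which exceeds $\varepsilon\delta$ for large $\sigma$. So all solutions lie in $[0,t_0]$, where the left side is strictly increasing. ∎
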